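# A square-root barrier for projection and contraction algorithms for strongly monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $A$ be monotone and $L$-Lipschitz continuous, and let $B$ be maximal monotone and $\nu$-strongly monotone. Tseng's method, the projection and contraction method, and their relaxed inertial variants solve $0\in(A+B)p$ by moving along elements of $(A+B)t_n$, where $t_n$ is an output of the resolvent of $B$. We determine how fast such correction methods can converge. Put $\sigma=\sqrt{L/(L+2\nu)}$. In a real Hilbert space of dimension at least $4N+2$, the smallest relative error that a deterministic correction method can guarantee after $N$ resolvent evaluations lies between $\sigma^N$ and $\sigma^{N-1}$. The lower bound allows arbitrary step sizes, arbitrary memory, and unlimited evaluations of $A$. The upper bound comes from a new algorithm that uses $L$ and $\nu$ and evaluates $A$ twice per iteration. For $\nu>2L$, all these methods are therefore slower in the worst case than plain forward-backward splitting. We also prove that the infimum, over its parameters, of the worst-case $R$-linear factor of the second algorithm of Tan and Qin is exactly $1-\nu/(L+\sqrt{2L\nu}+\nu)$. This value is reached with no inertia.

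**Keywords** Monotone inclusion · Projection and contraction method · Tseng splitting · Lower bound · Linear convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C60

## 1 Introduction

This paper concerns the best linear rate available to a family of splitting algorithms for the problem

$$\text{find } p\in\mathcal H \text{ such that } 0\in(A+B)p, \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space. Given $L,\nu>0$, we write $(A,B)\in\mathcal P(L,\nu)$ if $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $\nu$-strongly monotone. Problem (1.1) then has exactly one solution $p$. We put $J_{\chi B}=(I+\chi B)^{-1}$.

The basic method for (1.1) is the forward-backward iteration $s_{n+1}=J_{\chi B}(I-\chi A)s_n$ (see [2, 3]). Its two factors have Lipschitz constants $(1+\chi\nu)^{-1}$ and $(1+\chi^2L^2)^{1/2}$. For $\chi=\nu/L^2$ it is therefore a contraction with constant

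$$L/\sqrt{L^2+\nu^2}. \tag{1.2}$$

This is slow when $\nu\ll L$. Tseng's method [4] and the projection and contraction method [5, 6] use the forward-backward point only as a trial point. They compute

$$t_n=J_{\chi_nB}(u_n-\chi_nAu_n),\qquad g_n=u_n-t_n-\chi_n(Au_n-At_n), \tag{1.3}$$

and then correct $u_n$ by a multiple of $g_n$. Many authors have added inertia, relaxation, and adaptive step sizes to this scheme (see, e.g., [7–9]). Our starting point is the following pair of algorithms of Tan and Qin [1, Algorithms 3.1 and 3.2].

---

**Algorithm 1.1** (Tan and Qin)

**Initialization:** Take $\chi_1>0$, $\kappa,\zeta,\varphi\in(0,1)$, $\delta\in(0,2)$, and $s_0,s_1\in\mathcal H$. Take $\xi_n\ge1$ and $\tau_n\ge0$ with $\sum(\xi_n-1)<\infty$ and $\sum\tau_n<\infty$.

*Step 1.* Put $u_n=s_n+\zeta(s_n-s_{n-1})$.

*Step 2.* Find $t_n$ and $g_n$ from (1.3). Stop if $g_n=0$, in which case $t_n=p$.

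*Step 3.* Put $q_n=u_n-\delta\theta_ng_n$, where $\theta_n=\langle u_n-t_n,g_n\rangle/\|g_n\|^2$.

*Step 4.* Put $s_{n+1}=(1-\varphi)s_n+\varphi q_n$ (variant TQ1) or $s_{n+1}=(1-\varphi)u_n+\varphi q_n$ (variant TQ2), and

$$\chi_{n+1}=\min\left\{\frac{\kappa\|u_n-t_n\|}{\|Au_n-At_n\|},\ \xi_n\chi_n+\tau_n\right\}, \tag{1.4}$$

where the quotient is read as $+\infty$ if $Au_n=At_n$.

---

We call the parameters *admissible* if they also satisfy the conditions used in [1] for weak convergence. These are $1/\varphi-1>\varphi\zeta(1+\zeta)$ for TQ1 and $\varphi(2-\delta)(1-\zeta)^2>\delta\zeta(1+\zeta)$ for TQ2. A third variant, TQ3 [1, Algorithm 3.3], modifies TQ2 by varying $\zeta$ and shrinking $u_n$ toward the origin.

Under further restrictions on the parameters, [1, Theorems 4.1 and 4.2] give $R$-linear convergence of TQ1 and TQ2. Since $\kappa(1-\kappa)\le(1+\kappa)^2/8$, the factors for $\|s_n-p\|$ that those proofs guarantee on $\mathcal P(L,\nu)$ are never below

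$$\big(1-\min\{1/2,\ \nu/(4L)\}\big)^{1/2}. \tag{1.5}$$

We ask how far this can be improved, either by a better analysis or by any other use of the directions $g_n$.

Sharp linear rates are known for the relaxed proximal point method [10] and for Douglas–Rachford splitting [11]. Park and Ryu [12] found the exact complexity of proximal methods for one operator and a fixed step size. Lower bounds for general first-order methods on strongly monotone problems appear in [13, 14]. However, no bound valid for all splitting methods can exceed a factor of order $L/\nu$ when $\nu\gg L$, because of (1.2). We show that methods built on the directions $g_n$ face a barrier of order $\sqrt{L/\nu}$, and we find its exact value. To our knowledge, this barrier has not been observed before.

Define

$$\Lambda(\chi)=1+\frac{4\nu\chi(1+\nu\chi)}{1+L^2\chi^2+2\nu L\chi^2},\qquad \sigma=\sqrt{\frac{L}{L+2\nu}},\qquad \varrho=1-\frac{\nu}{L+\sqrt{2L\nu}+\nu}. \tag{1.6}$$

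We prove the following.

(i) On one affine problem in $\mathcal P(L,\nu)$, posed in an infinite-dimensional space, every method that starts at the origin, uses (1.3), and keeps its iterates in the span of the $g_n$ satisfies
$$\|s_{N+1}-p\|^2\ge\prod_{n=1}^N\Lambda(\chi_n)^{-1}\|s_1-p\|^2\ge\sigma^{2N}\|s_1-p\|^2 .$$
The step sizes and all coefficients are arbitrary (Theorem 3.1). For deterministic methods in dimension at least $4N+2$, the bound holds in the worst case even if the resolvent is evaluated at arbitrary points (Theorem 3.2).

(ii) A new algorithm, which uses $L$ and $\nu$, attains this bound up to one iteration for each constant step size $\chi\le1/L$ (Theorem 4.1). With rule (1.4) it does not use $L$. If $\chi_1\ge\kappa/L$, its factor is then at most $\Lambda(\kappa/L)^{-1/2}$ (Theorem 4.2). None of TQ1–TQ3 with the same $\kappa$ has a smaller worst-case factor (Corollary 3.1).

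(iii) The infimum of the worst-case factor of TQ2 over its parameters is exactly $\varrho$, and inertia does not help. For TQ1 the infimum lies in $[\sigma,\varrho]$ (Theorem 5.1).

Section 2 defines the class of methods and collects three lemmas. Sections 3, 4, and 5 prove (i), (ii), and (iii), respectively. Section 6 summarizes the results and states what is left open.

## 2 Preliminaries

We use standard facts on monotone operators from [16]. The next two relations hold for all $x,y\in\mathcal H$ and follow by expanding squares. For $\ell>1$,

$$\ell\left\|\tfrac1\ell x+\left(1-\tfrac1\ell\right)y\right\|^2=\|x\|^2+(\ell-1)\|y\|^2-\tfrac{\ell-1}{\ell}\|x-y\|^2. \tag{2.1}$$

For $k\in(0,1)$,

$$\|x-y\|\le k\|x\|\iff\left\|x-\frac{y}{1-k^2}\right\|\le\frac{k\|y\|}{1-k^2}. \tag{2.2}$$

From (1.6) we have

$$\frac1{\Lambda(\chi)-1}=\frac L{2\nu}+\frac{(1-L\chi)^2}{4\nu\chi(1+\nu\chi)}. \tag{2.3}$$

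Hence $\Lambda$ increases on $(0,1/L]$, and $1<\Lambda(\chi)\le\Lambda(1/L)=\sigma^{-2}$ for all $\chi>0$.

**Definition 2.1** A *correction process* starts from $s_1\in\mathcal H$. At iteration $n$ it selects $\chi_n>0$ and $z_n\in\mathcal H$, computes

$$t_n=J_{\chi_nB}z_n,\qquad g_n=z_n-t_n+\chi_nAt_n,$$

and selects

$$s_{n+1}\in\mathcal S_n:=s_1+\operatorname{span}\{g_1,\dots,g_n\}.$$

Put $\mathcal S_0=\{s_1\}$. Let $E_n$ be the smallest linear subspace that contains $s_1,t_1,\dots,t_n$ and is mapped into itself by $A$.

(i) The process is *classical* if, for every $n$, $z_n=u_n-\chi_nAu_n$ with $u_n\in\mathcal S_{n-1}$.

(ii) It is of *span type* if $z_n\in E_{n-1}$ for every $n$.

(iii) A *deterministic correction method* is a rule that makes each selection as a function of $L$, $\nu$, $s_1$, the whole operator $A$, and the resolvent values already computed.

By induction, a classical process has $\mathcal S_n\subset E_n$ and is of span type. In (i) and (ii) it does not matter how the selections are made. They may be adaptive or random, and may even use $p$.

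Since $g_n\in\chi_n(A+B)t_n$, every correction process for a problem in $\mathcal P(L,\nu)$ satisfies

$$\langle g_n,t_n-p\rangle\ge\nu\chi_n\|t_n-p\|^2. \tag{2.4}$$

**Remark 2.1** Tseng's method and the projection and contraction method are classical. So are TQ1 and TQ2 when $s_0=s_1$, and TQ3 when $s_0=s_1=0$. A process remains classical under multistep inertia, variable relaxation, anchoring at $s_1$, or Anderson extrapolation, because these operations form affine combinations of points of $\mathcal S_n$. The forward-backward iteration is not a correction process in general.

**Definition 2.2** The *$R$-factor* of a run is $\limsup_{n}\|s_n-p\|^{1/n}$, and is $0$ if the run stops at the solution. The *worst-case factor* of an algorithm with given parameters is the supremum of its $R$-factors over all real Hilbert spaces, all $(A,B)\in\mathcal P(L,\nu)$, and all initial points.

**Lemma 2.1** (cf. [1, Lemma 3.1]) *Let $A$ be $L$-Lipschitz continuous, let $\{u_n\}$ and $\{t_n\}$ be arbitrary, and let $\{\chi_n\}$ obey (1.4). Then $\chi_n\ge\min\{\chi_1,\kappa/L\}$, the sequence $\{\chi_n\}$ converges, and*

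$$\chi_n\|Au_n-At_n\|\le\kappa_n\|u_n-t_n\|,\qquad\text{where }\ \kappa_n:=\kappa\max\{1,\chi_n/\chi_{n+1}\}\to\kappa .$$

*Proof* The lower bound follows from $\chi_{n+1}\ge\min\{\kappa/L,\chi_n\}$. The positive sequence $\chi_n/\prod_{j<n}\xi_j+\sum_{j\ge n}\tau_j$ is nonincreasing and $\prod_j\xi_j<\infty$, so $\{\chi_n\}$ converges. The last assertion now follows from (1.4). □

Let $m$ be normalized arc length on the unit circle $\mathbb T$. The Mahler measure of a nonzero rational function $f$ is $\mathrm M(f)=\exp\int_{\mathbb T}\log|f|\,dm$. It is multiplicative. The next lemma restates Jensen's inequality and Jensen's formula.

**Lemma 2.2** *One has $\mathrm M(f)\le\int_{\mathbb T}|f|\,dm$. If $f(\omega)=c\prod_j(\omega-\omega_j)$, then $\mathrm M(f)=|c|\prod_j\max\{1,|\omega_j|\}$.*

The last lemma is a simple result of Poincaré–Perron type.

**Lemma 2.3** *Let $M_n$ be invertible complex $2\times2$ matrices converging to an invertible matrix $M$ with spectral radius $\rho(M)$. The vectors $x$ with $\limsup_n\|M_n\cdots M_1x\|^{1/n}<\rho(M)$ form a proper subspace of $\mathbb C^2$.*

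*Proof* These vectors clearly form a subspace. If the eigenvalues of $M$ have equal moduli, it is proper because $|\det(M_n\cdots M_1)|^{1/n}\to\rho(M)^2$.

Otherwise, choose coordinates with $M=\operatorname{diag}(\lambda_1,\lambda_2)$ and $|\lambda_1|>|\lambda_2|$. Let $\epsilon_n$ be the operator norm of $M_n-M$ for the maximum norm, and take $n_0$ with $2\epsilon_n\le|\lambda_1|-|\lambda_2|$ for $n\ge n_0$. For such $n$, the inequality $|x_2|\le|x_1|$ implies

$$|(M_nx)_2|\le(|\lambda_2|+\epsilon_n)|x_1|\le(|\lambda_1|-\epsilon_n)|x_1|\le|(M_nx)_1|.$$

Thus the vector that $M_{n_0-1}\cdots M_1$ maps to $(1,0)^{\mathsf T}$ lies outside the subspace. □

## 3 Lower bounds

In this section we construct one problem that is hard for all correction processes of span type. When the step sizes vary, the error is not a polynomial in a single operator, so the usual Chebyshev argument does not apply. We instead represent the error by a $2\times2$ matrix function and find a coefficient of its determinant that the corrections cannot change. Determinants of matrix polynomials were used in a different way in [17] to bound the rates of stationary optimization methods.

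**Example 3.1** Let $\mathcal H$ be the space of square integrable functions $x:\mathbb T\to\mathbb C^{2\times2}$, regarded as a real Hilbert space with

$$\langle x,y\rangle=\frac12\operatorname{Re}\int_{\mathbb T}\operatorname{tr}\big(y(\omega)^*x(\omega)\big)\,dm(\omega).$$

Put $r=1/(2\nu)$ and

$$Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad U(\omega)=\begin{pmatrix}0&\omega\\1&0\end{pmatrix},\qquad K(\omega)=r\big(I_2+U(\omega)\big).$$

These matrices act on $\mathcal H$ by left multiplication. Let $p$ be the constant function $I_2$, so that $\|p\|=1$. Define

$$A=LQ,\qquad \operatorname{Graph}(B)=\big\{\big(p+Kv,\ v-A(p+Kv)\big):v\in\mathcal H\big\}.$$

Every $2\times2$ matrix $Z$ satisfies $\frac12\operatorname{tr}(Z^*Z)\ge|\det Z|$. By Lemma 2.2,

$$\|x\|^2\ge\mathrm M(\det x) \tag{3.1}$$

whenever $\det x$ agrees almost everywhere with a nonzero rational function.

**Lemma 3.1** *In Example 3.1, $(A,B)\in\mathcal P(L,\nu)$ and the solution is $p$. For $\chi>0$, put*

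$$\Gamma=\chi(I_2-\chi LQ)^{-1}=aI_2+bQ,\qquad a=\frac{\chi}{1+L^2\chi^2},\quad b=\frac{L\chi^2}{1+L^2\chi^2}.$$

*If $t=J_{\chi B}z$, $v=(z-t)/\chi+At$, and $y=(I-\chi A)^{-1}z$, then*

$$t=p+Kv=y-\Gamma v. \tag{3.2}$$

*Moreover,*

$$\det\big(\Gamma+K(\omega)\big)=r(r+b)\big(\Lambda(\chi)-\omega\big). \tag{3.3}$$

*Proof* The operator $A$ is skew-adjoint and $\|Ax\|=L\|x\|$. Since $U$ is an isometry,

$$\langle v,Kv\rangle=r\big(\|v\|^2+\langle v,Uv\rangle\big)=\nu\|Kv\|^2 .$$

Together with $\langle AKv,Kv\rangle=0$, this shows that $B$ is $\nu$-strongly monotone. Taking $v=0$ gives $-Ap\in Bp$.

The inclusion $z\in t+\chi Bt$ means that $t=p+Kv$ and $z=(I-\chi A)t+\chi v$ for some $v$. These are the equations (3.2), and they reduce to $(\Gamma+K)v=y-p$. The bounded operator $\Gamma+K$ is invertible because $\langle(\Gamma+K)v,v\rangle\ge a\|v\|^2$. Thus $I+\chi B$ is onto, and $B$ is maximal monotone by Minty's theorem.

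Finally,

$$\det(\Gamma+K(\omega))=(a+r)^2+(b-r\omega)(b+r)=r(r+b)\left(1+\frac{a^2+b^2+2ar}{r(r+b)}-\omega\right).$$

Substituting the values of $a$, $b$, and $r$ turns the fraction into $\Lambda(\chi)-1$. □

**Lemma 3.2** *Consider a correction process of span type for Example 3.1 with $s_1=0$. For each $N\ge0$ and $s\in\mathcal S_N$, there is a monic polynomial $P$ of degree $N$ such that*

$$\det\big(p(\omega)-s(\omega)\big)=\frac{P(\omega)}{\prod_{n=1}^N\big(\omega-\Lambda(\chi_n)\big)}\qquad\text{for almost all }\omega\in\mathbb T.$$

*Proof* The case $N=0$ is trivial. Let $N\ge1$, and let $v_n=g_n/\chi_n$, $y_n$, and $\Gamma_n=a_nI_2+b_nQ$ be the quantities of Lemma 3.1 at iteration $n$.

Since $Q^2=-I_2$, we have $E_n=\operatorname{span}\{t_j,Qt_j:j\le n\}$, and $z_n\in E_{n-1}$ implies $y_n\in E_{n-1}$. Induction with (3.2) gives

$$E_n\subset\operatorname{span}\{v_j,Qv_j:j\le n\}.$$

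Hence there are real numbers $X_{nj}$ and $Y_{nj}$, independent of $\omega$, such that $y_n=-\sum_{j<n}(X_{nj}I_2+Y_{nj}Q)v_j$. By (3.2),

$$(\Gamma_n+K)v_n+\sum_{j<n}(X_{nj}I_2+Y_{nj}Q)v_j=-p,\qquad n=1,\dots,N. \tag{3.4}$$

Complete these numbers to lower triangular $N\times N$ matrices $X$ and $Y$ by setting $X_{nn}=a_n$ and $Y_{nn}=b_n$.

For almost every $\omega$, system (3.4) reads $M(\omega)V(\omega)=-D$. Here $V$ and $D$ are the $2N\times2$ matrices obtained by stacking $v_1,\dots,v_N$ and $N$ copies of $I_2$, respectively. The matrix $M$ is block lower triangular with diagonal blocks $\Gamma_n+K$. By (3.3),

$$\det M(\omega)=(-r)^N\prod_{n=1}^N(r+b_n)\prod_{n=1}^N\big(\omega-\Lambda(\chi_n)\big), \tag{3.5}$$

which does not vanish on $\mathbb T$.

Write $s=\sum_jc_jv_j$ with $c\in\mathbb R^N$, and put $C=(c_1I_2,\dots,c_NI_2)$. Then $p-s=I_2+CM^{-1}D$, and Sylvester's determinant identity gives

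$$\det(p-s)=\frac{\det(M+DC)}{\det M}. \tag{3.6}$$

Each $2\times2$ block of $DC$ is a multiple of $I_2$. Reorder the rows and the columns so that the first coordinates of all blocks precede the second coordinates. We obtain

$$\det(M+DC)=\det\begin{pmatrix}Z&r\omega I_N-Y\\ rI_N+Y&Z\end{pmatrix},\qquad Z=X+rI_N+\mathbf 1c^{\mathsf T},$$

where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. This is a polynomial in $\omega$. Dividing the first $N$ rows by $\omega$ and letting $\omega\to\infty$ shows that it has degree $N$ and leading coefficient

$$\det\begin{pmatrix}0&rI_N\\ rI_N+Y&Z\end{pmatrix}=(-r)^N\prod_{n=1}^N(r+b_n).$$

The conclusion follows from (3.5) and (3.6). □

**Theorem 3.1** *In Example 3.1, every correction process of span type with $s_1=0$ satisfies*

$$\operatorname{dist}(p,\mathcal S_N)^2\ge\prod_{n=1}^N\Lambda(\chi_n)^{-1}\ge\sigma^{2N},\qquad N\ge1. \tag{3.7}$$

*If the process is classical, its trial points also satisfy $\|t_N-p\|\ge\sigma^{N+1}$.*

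*Proof* Let $s\in\mathcal S_N$. By Lemma 2.2, a monic polynomial has Mahler measure at least $1$, and $\mathrm M(\omega-\Lambda(\chi_n))=\Lambda(\chi_n)$. Lemma 3.2 therefore gives

$$\mathrm M\big(\det(p-s)\big)\ge\prod_{n=1}^N\Lambda(\chi_n)^{-1}. \tag{3.8}$$

Now (3.7) follows from (3.1) and (2.3).

For a classical process, $y_N=u_N\in\mathcal S_{N-1}$, and (3.2) gives $t_N-p=K(\Gamma_N+K)^{-1}(u_N-p)$. The function $\det K=r^2(1-\omega)$ has Mahler measure $r^2$. Using (3.1), (3.3), and (3.8) for $u_N$, we find

$$\|t_N-p\|^2\ge\frac r{r+b_N}\prod_{n=1}^N\Lambda(\chi_n)^{-1}.$$

Since $b_N<1/L$, the first factor exceeds $rL/(rL+1)=\sigma^2$. □

**Corollary 3.1** *In Example 3.1 with $s_0=s_1=0$, the algorithms TQ1, TQ2, and TQ3 never stop. Whatever their other parameters, their $R$-factors are at least $\Lambda(\kappa/L)^{-1/2}$.*

*Proof* Theorem 3.1 gives $t_n\ne p$. Hence $g_n\ne0$ by (2.4), and $u_n\ne t_n$ by (1.3). Since $\|Ax\|=L\|x\|$, rule (1.4) gives $\chi_n\le\kappa/L$ for $n\ge2$. Apply (3.7) and the monotonicity of $\Lambda$ on $(0,1/L]$. □

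We next remove the restriction on $z_n$ by the resisting oracle technique of Nemirovsky and Yudin [18].

**Theorem 3.2** *Let $N\ge1$ and $\dim\mathcal H\ge4N+2$. For every deterministic correction method on $\mathcal H$ with $s_1=0$, there is a problem in $\mathcal P(L,\nu)$ with $\|p\|=1$ for which (3.7) holds at this $N$.*

*Proof* Mark the objects of Example 3.1 with a tilde. Take a subspace $\mathcal H_0\subset\mathcal H$ of dimension $4N+2$ and split it into orthogonal planes. Let $A$ act as $LQ$ on each plane and as $0$ on $\mathcal H_0^\perp$. Then $A$ is skew-adjoint.

We construct the answers $t_n$ together with a process of span type for Example 3.1 and a linear isometry $W:\tilde E_n\to\mathcal H_0$ satisfying $AW=W\tilde A$. Initially $\tilde E_0=\{0\}$. When the method selects $(\chi_n,z_n)$, write

$$z_n=W\tilde z_n+f_n,\qquad \tilde z_n\in\tilde E_{n-1},\quad f_n\perp W\tilde E_{n-1},$$

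and put $\tilde t_n=J_{\chi_n\tilde B}\tilde z_n$.

If $\tilde t_n\notin\tilde E_{n-1}$, let $\tilde e$ be its normalized component orthogonal to $\tilde E_{n-1}$. Choose a unit vector $e\in\mathcal H_0$ orthogonal to $W\tilde E_{n-1}$ and to $f_j$ and $Af_j$ for all $j\le n$. Extend $W$ by $W\tilde e=e$ and $W\tilde A\tilde e=Ae$. By skew-adjointness, the extension is an isometry whose range is orthogonal to $f_1,\dots,f_n$, and it still satisfies $AW=W\tilde A$. Whether or not an extension was needed, return the answer

$$t_n=W\tilde t_n+\frac{f_n}{1+\nu\chi_n}.$$

After $N$ answers, extend $W$ in the same way so that its domain contains $\tilde p$, and put $p=W\tilde p$. Each choice of $e$ involves at most $4N$ linear conditions, so it is possible.

Each of the pairs $(t_n,(z_n-t_n)/\chi_n)$ and $(p,-Ap)$ has the form $(W\tilde x+f,\ W\tilde y+\nu f)$ with $\tilde y\in\tilde B\tilde x$ and $f\perp\operatorname{ran}W$. These pairs therefore form the graph of a $\nu$-strongly monotone operator $G$. Let $B$ be $\nu I$ plus a maximal monotone extension of $G-\nu I$. Then $(A,B)\in\mathcal P(L,\nu)$, the solution is $p$, and $t_n=J_{\chi_nB}z_n$ for $n\le N$. So the method makes the above selections on this problem.

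The subspace $(\operatorname{ran}W)^\perp$ is invariant under $A$, and hence $g_n-W\tilde g_n\perp\operatorname{ran}W$. Projecting onto $\operatorname{ran}W$ gives $\operatorname{dist}(p,\mathcal S_N)\ge\operatorname{dist}(\tilde p,\tilde{\mathcal S}_N)$. Theorem 3.1 completes the proof. □

## 4 $R$-linear convergence at the optimal rate

We now show that the bounds of Sect. 3 are sharp. The algorithm below corrects $s_n$ along $g_n$ and uses a second sequence $\{w_n\}$ to choose the trial point. The update of $w_n$ is a weighted averaging step of the kind used by Nesterov and Scrimali [19]. Taking the forward step at an auxiliary point is familiar from reflected methods such as [20].

---

**Algorithm 4.1**

**Initialization:** Take $\kappa\in(0,1]$, $\chi_1>0$, and $w_1=s_1\in\mathcal H$.

*Step 1.* Put $\mu_n=2\nu\chi_n$ and

$$\alpha_n=\frac{1+\kappa+\mu_n}{1+\kappa^2+\mu_n},\qquad \beta_n=\frac{1-\kappa}{1+\kappa^2+\mu_n},\qquad y_n=\frac{w_n-s_n}{\kappa(\alpha_n^2+\beta_n^2)},\qquad u_n=w_n+\beta_ny_n.$$

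*Step 2.* Put

$$z_n=w_n-\kappa\alpha_ny_n-\chi_nAu_n,\qquad t_n=J_{\chi_nB}z_n,\qquad g_n=z_n-t_n+\chi_nAt_n.$$

*Step 3.* Put

$$s_{n+1}=s_n-(\alpha_n+\beta_n)g_n,\qquad w_{n+1}=\frac{(1-\mu_n\beta_n)w_n+(\alpha_n+\beta_n)(\mu_nt_n-g_n)}{1+\mu_n\alpha_n}.$$

Keep the step size constant, or update it by (1.4).

---

This is a deterministic correction method of span type. For $\kappa=1$ and $\chi_n=\chi=1/L$, it becomes

$$t_n=J_{\chi B}(s_n-\chi Aw_n),\qquad s_{n+1}=t_n-\chi(At_n-Aw_n),\qquad w_{n+1}=\frac{w_n+s_{n+1}-s_n+2\nu\chi t_n}{1+2\nu\chi}.$$

For the analysis, define

$$\ell_n=1+\frac{\mu_n(2+\mu_n)}{1+\kappa^2+\kappa\mu_n},\qquad \eta_n=\kappa\mu_n(\alpha_n^2+\beta_n^2),\qquad V_n(s,w)=\eta_n\|w-p\|^2+\|w-s\|^2.$$

The Cauchy–Schwarz inequality gives

$$\|s-p\|^2\le(1+1/\eta_n)V_n(s,w). \tag{4.1}$$

**Lemma 4.1** *Let $(A,B)\in\mathcal P(L,\nu)$. In Algorithm 4.1, put $d_n=u_n-t_n$ and $e_n=\chi_n(Au_n-At_n)$. Then $1+\eta_n\le\ell_n$ and*

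$$\ell_nV_n(s_{n+1},w_{n+1})\le V_n(s_n,w_n)+(\ell_n-1)(\alpha_n^2-\beta_n^2)\big(\|e_n\|^2-\kappa^2\|d_n\|^2\big).$$

*Proof* We drop the index $n$ and write $s^+,w^+$ for $s_{n+1},w_{n+1}$. Put $\psi=1-\mu\beta$. Direct substitution gives

$$\alpha-\kappa\beta=1,\qquad \psi=\kappa\alpha+\beta\in(0,1],\qquad \psi\ell=1+\mu\alpha. \tag{4.2}$$

Consequently, $\psi(\ell-1)=\mu(\alpha+\beta)$ and

$$\psi^2\ell=1+\mu(\alpha\psi-\beta)=1+\mu\big(\kappa\alpha^2+(\alpha-1)\beta\big)=1+\eta. \tag{4.3}$$

In particular, $1+\eta\le\ell$.

Put

$$v=g/\mu,\qquad h=t-v,\qquad x=w-h,\qquad f=x-\psi\ell v,\qquad E=w-s.$$

Step 3 reads $s^+=s-\psi(\ell-1)v$ and $w^+=\frac1\ell w+(1-\frac1\ell)h$. It follows that

$$w^+-s^+=\tfrac1\ell E+\left(1-\tfrac1\ell\right)(E-f).$$

By (4.3), we also have $\eta\|x\|^2+\|f\|^2=\ell\big(\|\psi x-v\|^2+\eta\|v\|^2\big)$. Applying (2.1) to $w^+-p$ and to $w^+-s^+$, we obtain

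$$\begin{aligned}
\frac{\ell V(s^+,w^+)-V(s,w)}{\ell-1}&=\eta\|h-p\|^2+\|f-E\|^2-\frac{\eta\|x\|^2+\|f\|^2}{\ell}\\
&=\eta\big(\|h-p\|^2-\|v\|^2\big)+\|f-E\|^2-\|\psi x-v\|^2.
\end{aligned} \tag{4.4}$$

By (2.4),

$$\|h-p\|^2-\|v\|^2=\|t-p\|^2-\tfrac2\mu\langle g,t-p\rangle\le0 .$$

Steps 1 and 2 give $g=d-e-\psi y$ and $E=\eta y/\mu$. Hence

$$v=\frac{d-e-\psi y}{\mu},\qquad x=d+\frac{d-e-y}{\mu}.$$

By (4.2) and (4.3), the terms in $y$ cancel in the last two vectors of (4.4):

$$\psi x-v=\psi d-\beta(d-e)=\kappa\alpha d+\beta e,\qquad f-E=d-\alpha(d-e)=\alpha e-\kappa\beta d.$$

Therefore

$$\|f-E\|^2-\|\psi x-v\|^2=(\alpha^2-\beta^2)\big(\|e\|^2-\kappa^2\|d\|^2\big)-4\kappa\alpha\beta\langle e,d\rangle .$$

Since $A$ is monotone, $\langle e,d\rangle\ge0$. The lemma now follows from (4.4). □

**Theorem 4.1** *Let $(A,B)\in\mathcal P(L,\nu)$ and $0<\chi\le1/L$. Algorithm 4.1 with $\chi_n\equiv\chi$ and $\kappa=L\chi$ satisfies*

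$$\|s_{N+1}-p\|^2\le\Lambda(\chi)^{1-N}\|s_1-p\|^2,\qquad N\ge1.$$

*Proof* Here $\ell_n=\Lambda(\chi)$, and $\eta_n=\eta$ and $V_n=V$ do not depend on $n$. Also $\|e_n\|\le\kappa\|d_n\|$ and $\alpha_n>\beta_n\ge0$. Lemma 4.1 gives

$$V(s_{N+1},w_{N+1})\le\Lambda(\chi)^{-N}\eta\|s_1-p\|^2.$$

Apply (4.1) and $1+\eta\le\Lambda(\chi)$. □

Theorems 3.2 and 4.1, together with (2.3), determine the complexity of the class up to one iteration.

**Corollary 4.1** *Let $N\ge1$, $\dim\mathcal H\ge4N+2$, and $s_1=0$. Then*

$$\sigma^N\le\inf\ \sup\ \frac{\|s_{N+1}-p\|}{\|s_1-p\|}\le\sigma^{N-1},$$

*where the infimum is over deterministic correction methods and the supremum is over problems in $\mathcal P(L,\nu)$ with $p\ne0$. If the step sizes are restricted to $(0,\chi]$, where $\chi\le1/L$, the same holds with $\Lambda(\chi)^{-1/2}$ in place of $\sigma$.*

The factor in Corollary 3.1 is also reached with the adaptive step sizes.

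**Theorem 4.2** *Let $(A,B)\in\mathcal P(L,\nu)$, $\kappa\in(0,1)$, and $\chi_1\ge\kappa/L$. The $R$-factor of Algorithm 4.1 with rule (1.4) is at most $\Lambda(\kappa/L)^{-1/2}$.*

*Proof* By Lemma 2.1, $\mu_n$ converges to a limit that is at least $2\nu\kappa/L$. Hence $\alpha_n$, $\beta_n$, $\eta_n$, and $\ell_n$ converge, and $\lim\eta_n>0$. Since $\ell_n$ is an increasing function of $\mu_n$, we have $\lim\ell_n\ge\Lambda(\kappa/L)$.

Put $\Phi_n=V_n(s_n,w_n)$. The norms of $w_n-p$, $y_n$, and $u_n-p$ are bounded by a constant multiple of $\sqrt{\Phi_n}$. So are the norms of $t_n-p$ and $d_n$, because the resolvent is nonexpansive and $p=J_{\chi_nB}(p-\chi_nAp)$. Lemma 2.1 then gives

$$\|e_n\|^2-\kappa^2\|d_n\|^2\le(\kappa_n^2-\kappa^2)\|d_n\|^2\le o(1)\,\Phi_n .$$

Moreover, $V_{n+1}\le\max\{1,\eta_{n+1}/\eta_n\}V_n$ pointwise. Lemma 4.1 yields $\Phi_{n+1}\le(1+o(1))\Phi_n/\ell_n$, and (4.1) completes the proof. □

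**Remark 4.1** For all $L$ and $\nu$, the barrier comes from the form of the correction and not from a lack of information. Compute $t_n$ and $g_n$ by (1.3) with a constant step size $\chi$, put $\mu=2\nu\chi$ and $e_n=\chi(Au_n-At_n)$, and set $u_{n+1}=t_n+e_n/(1+\mu)$. Expanding squares and using (2.4) gives

$$(1+\mu)\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\|u_n-t_n\|^2+\frac{\|e_n\|^2}{1+\mu}.$$

When $L^2\chi^2=1+\mu$, this yields the factor $L/(\nu+\sqrt{\nu^2+L^2})<\sigma$. Yoon and Ryu [15, Theorem 5] obtained this factor, with the same step size, for strongly monotone equations. The update has a component along $u_n-t_n$, so it is not a correction along $g_n$.

## 5 The best rate of the relaxed inertial algorithms

We return to Algorithm 1.1. Put

$$\kappa_*=\frac{\sqrt L}{\sqrt L+\sqrt{2\nu}},\qquad\text{so that}\qquad \varrho=\frac{2\kappa_*}{1+\kappa_*^2},\qquad \frac{\nu\kappa_*}{L}=\frac{(1-\kappa_*)^2}{2\kappa_*}. \tag{5.1}$$

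The next lemma estimates one projection and contraction step. Its proof compares balls, in the spirit of [21].

**Lemma 5.1** *Let $k\in(0,1)$, and let $d,g,y\in\mathcal H$ satisfy*

$$g\ne0,\qquad \|d-g\|\le k\|d\|,\qquad \langle g,y\rangle\ge\frac{(1-k)^2}{2k}\|y\|^2.$$

*Put $\theta=\langle d,g\rangle/\|g\|^2$. Then $\|\theta g\|\le\|d+y\|$ and*

$$\|d+y-(1+k)\theta g\|\le\frac{2k}{1+k^2}\|d+y\|. \tag{5.2}$$

*Proof* By scaling, assume that $\|g\|=1$. Put

$$c_0=\frac1{1-k^2},\qquad r_0=\frac k{1-k^2},\qquad R=\frac k{(1-k)^2}.$$

The hypotheses and (2.2) give $\|d-c_0g\|\le r_0$ and $\|y-Rg\|\le R$. In particular, $\theta\ge c_0-r_0=1/(1+k)$. Since $\langle d+y,g\rangle\ge\theta>0$, the first assertion holds.

Let $D=(1-k)^2(1+k)$ and

$$c_1=c_0+R=\frac{1+k^2}D,\qquad r_1=r_0+R=\frac{2k}D,\qquad \varepsilon=(1+k^2)\theta-1.$$

By (2.2), inequality (5.2) is equivalent to $\|d+y-(1+\varepsilon)c_1g\|\le(1+\varepsilon)r_1$. As $\|y-Rg\|\le R$, it suffices to prove

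$$\|d-(c_0+\varepsilon c_1)g\|\le r_0+\varepsilon r_1. \tag{5.3}$$

The bound $\theta\ge1/(1+k)$ gives $r_0+\varepsilon r_1\ge k/(1+k)^2>0$. We also have

$$r_0r_1+c_1(\theta-c_0)=\frac\varepsilon D,\qquad c_1^2-r_1^2=\frac1{(1-k)^2}.$$

Hence

$$\begin{aligned}
(r_0+\varepsilon r_1)^2-\|d-(c_0+\varepsilon c_1)g\|^2&=r_0^2-\|d-c_0g\|^2+\frac{2\varepsilon^2}D-\frac{\varepsilon^2}{(1-k)^2}\\
&=r_0^2-\|d-c_0g\|^2+\frac{\varepsilon^2}{1-k^2}\ \ge\ 0 .
\end{aligned}$$

This proves (5.3). □

**Theorem 5.1** *Let $\mathcal R_1$ and $\mathcal R_2$ be the infima, over admissible parameters, of the worst-case factors of TQ1 and TQ2 on $\mathcal P(L,\nu)$. Then*

$$\mathcal R_2=\varrho\qquad\text{and}\qquad\sigma\le\mathcal R_1\le\varrho .$$

*In the limiting case $\zeta=0$, the worst-case factor equals $\varrho$ when $\kappa=\kappa_*$, $\varphi\delta=1+\kappa_*$, and $\chi_1\ge\kappa_*/L$.*

*Proof* We first prove the upper bounds. Take $\kappa=\kappa_*$, $\chi_1\ge\kappa_*/L$, $\delta\in(1+\kappa_*,2)$, and $\varphi=(1+\kappa_*)/\delta$. These parameters are admissible for both variants when $\zeta>0$ is small.

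Consider a run that does not stop. By Lemma 2.1, $\chi_n\ge\kappa_*/L$, and $\kappa_*\le\kappa_n<1$ for large $n$. The function $(1-k)^2/(2k)$ decreases on $(0,1)$. By (2.4) and (5.1), Lemma 5.1 therefore applies for large $n$ with $k=\kappa_n$, $d=u_n-t_n$, $g=g_n$, and $y=t_n-p$. It gives

$$\|u_n-\varphi\delta\theta_ng_n-p\|\le\varrho_n\|u_n-p\|,\qquad \varrho_n:=\frac{2\kappa_n}{1+\kappa_n^2}+\kappa_n-\kappa_*\to\varrho .$$

In both variants, $s_{n+1}$ lies within $\zeta\|s_n-s_{n-1}\|$ of $u_n-\varphi\delta\theta_ng_n$. Thus, for large $n$,

$$\|s_{n+1}-p\|\le(\varrho_n+2\zeta)\|s_n-p\|+2\zeta\|s_{n-1}-p\|.$$

The $R$-factor is at most the positive root of $x^2=(\varrho+2\zeta)x+2\zeta$. This root equals $\varrho$ for $\zeta=0$ and tends to $\varrho$ as $\zeta\to0$. Hence $\mathcal R_1,\mathcal R_2\le\varrho$.

Corollary 3.1 gives $\mathcal R_1\ge\sigma$. It remains to bound the worst-case factor of TQ2 from below for arbitrary parameters.

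Put $\Sigma=L+\sqrt{2L\nu}+\nu$. On $\mathcal H=\mathbb C$, regarded as a real plane, let

$$Ax=iLx,\qquad Bx=(\nu-i\Sigma)x.$$

This problem belongs to $\mathcal P(L,\nu)$ and has $p=0$. Since $(\Sigma-\nu)^2+(\Sigma-L)^2=\Sigma^2$, there is $\vartheta\in(0,\pi/2)$ with

$$\sin\vartheta=1-\nu/\Sigma=\varrho,\qquad \cos\vartheta=1-L/\Sigma .$$

The inverse of $A+B$ is multiplication by $(1+ie^{i\vartheta})/(2\nu)$. From $g_n=\chi_n(A+B)t_n=(1-iL\chi_n)(u_n-t_n)$, we obtain

$$u_n=h(\chi_n)\frac{g_n}{\chi_n},\qquad h(\chi):=\frac{\chi}{1-iL\chi}+\frac{1+ie^{i\vartheta}}{2\nu}.$$

The first summand of $h(\chi)$ lies on the circle with center $i/(2L)$ and radius $1/(2L)$. Therefore

$$\operatorname{Im}\big(e^{-i\vartheta}h(\chi)\big)\ge\frac{\cos\vartheta-1}{2L}+\frac{1-\sin\vartheta}{2\nu}=0.$$

Both summands lie in the open first quadrant, so $\vartheta\le\arg h(\chi)<\pi/2$ for every $\chi>0$.

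Here $\theta_n=1/(1+L^2\chi_n^2)$. Thus TQ2 reads $s_{n+1}=T(\chi_n)u_n$, where

$$T(\chi)=1-\frac{\varphi\delta\chi}{(1+L^2\chi^2)h(\chi)},\qquad \vartheta\le\big|\arg\big(1-T(\chi)\big)\big|<\frac\pi2. \tag{5.4}$$

In particular, $|T(\chi)|\ge\sin\vartheta=\varrho$. This settles the case $\zeta=0$.

Let $\zeta>0$. The run continues as long as $u_n\ne0$, and then $\chi_{n+1}=\min\{\kappa/L,\xi_n\chi_n+\tau_n\}$. This sequence does not depend on $s_0,s_1$ and converges to some $\chi>0$. We have $(s_{n+1},s_n)^{\mathsf T}=M_n(s_n,s_{n-1})^{\mathsf T}$ with the invertible matrices

$$M_n=\begin{pmatrix}(1+\zeta)T(\chi_n)&-\zeta T(\chi_n)\\1&0\end{pmatrix}.$$

The eigenvalues $\lambda_1,\lambda_2$ of their limit $M$ have sum $(1+\zeta)T(\chi)$ and product $\zeta T(\chi)\ne0$. Consequently,

$$\frac1{\lambda_1}+\frac1{\lambda_2}=\frac{1+\zeta}{\zeta},\qquad (1-\lambda_1)(1-\lambda_2)=1-T(\chi).$$

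The first equation gives $\operatorname{Im}\lambda_1\cdot\operatorname{Im}\lambda_2\le0$. If $\rho(M)<1$, the arguments of $1-\lambda_1$ and $1-\lambda_2$ thus have a nonpositive product, and each has modulus at most $\arcsin\rho(M)$. The second equation and (5.4) then give $\vartheta\le\arcsin\rho(M)$. In every case $\rho(M)\ge\varrho$.

Each $u_n$ is a nonzero linear functional of $(s_1,s_0)\in\mathbb C^2$. Choose the initial pair outside the kernels of these countably many functionals and outside the proper subspace of Lemma 2.3. The resulting run does not stop, and its $R$-factor is at least $\varrho$. □

Table 1 lists values of the formulas above.

**Table 1** Convergence factors per resolvent evaluation on $\mathcal P(L,\nu)$

| $L/\nu$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Limit (1.5) of the estimates in [1] | 0.70711 | 0.70711 | 0.86603 | 0.98742 | 0.99875 |
| Best factor $\varrho$ of TQ2 | 0.13151 | 0.35368 | 0.70711 | 0.93537 | 0.99132 |
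| Best factor $\sigma$ of correction methods | 0.07053 | 0.21822 | 0.57735 | 0.91287 | 0.99015 |
| Forward-backward bound (1.2) | 0.01000 | 0.09950 | 0.70711 | 0.99504 | 0.99995 |

**Remark 5.1** The factors compare as follows.

(i) As $L/\nu\to\infty$, both $1-\varrho$ and $1-\sigma$ are asymptotic to $\nu/L$, while (1.5) differs from $1$ by about $\nu/(8L)$. To leading order, the iteration count corresponding to (1.5) can thus be divided by eight and by no more. Parameter tuning without inertia already gives this gain.

(ii) As $L/\nu\to0$, we have $\sigma\sim\sqrt{L/(2\nu)}$ and $\varrho\sim2\sigma$, while (1.2) is asymptotic to $L/\nu$. In this limit, correction methods need twice as many resolvent evaluations as the forward-backward iteration in the worst case.

(iii) The bound (1.2) is smaller than $\varrho$ exactly when $\nu>L$, and smaller than $\sigma$ exactly when $\nu>2L$.

## 6 Conclusions

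On $\mathcal P(L,\nu)$, in spaces of unrestricted dimension, the optimal linear factor of deterministic correction methods is $\sqrt{L/(L+2\nu)}$. When the step sizes are bounded by $\chi\le1/L$, it is $\Lambda(\chi)^{-1/2}$. Algorithm 4.1 attains both values. For the second algorithm of Tan and Qin, the best worst-case factor is $\varrho$, and inertia does not lower it.

We have not determined the exact best factor of TQ1, or of classical processes in general. Our results place both in $[\sigma,\varrho]$. The hard examples use a skew-adjoint operator $A$, so they do not settle the corresponding question for convex minimization.
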